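\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{An exact formula for the backward error of the equality constrained indefinite least squares problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diao and Zhou defined the normwise backward error of the equality constrained indefinite least squares problem through its normal equations, and estimated it by linearization under a smallness hypothesis. We determine this backward error exactly, for arbitrary real data and an arbitrary approximate solution. The formula optimizes the two smallest eigenvalues of an explicit symmetric matrix over a fixed number of scalar parameters. For rational data, the squared backward error can be computed to any prescribed number of bits in polynomial time. For nonzero residuals we also give an estimate that is correct within absolute constants without any smallness hypothesis, and we show that the linearized estimate does not have this property.
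\end{abstract}

\section{Introduction}

Let $A\in\R^{m\times n}$, $b\in\R^m$, $B\in\R^{s\times n}$, $d\in\R^s$, and let $\Sigma=\diag(I_p,-I_q)$ with $p+q=m$. The equality constrained indefinite least squares (ILSE) problem of Bojanczyk, Higham and Patel \cite{BHP} is
\begin{equation}\label{eq:ILSE}
\min_x\,(b-Ax)^\top\Sigma(b-Ax)\quad\text{subject to}\quad Bx=d .
\end{equation}
For $s=0$ it is the indefinite least squares (ILS) problem \cite{CGS}, and for $q=0$ it is the equality constrained least squares (LSE) problem. If
\begin{equation}\label{eq:cond}
\rank(B)=s\quad\text{and}\quad A^\top\Sigma A\ \text{is positive definite on the null space of }B,
\end{equation}
then \eqref{eq:ILSE} has exactly one solution. It is characterized by the normal equations
\begin{equation}\label{eq:normal}
A^\top\Sigma(b-Ax)=B^\top\xi,\qquad Bx=d,
\end{equation}
with a multiplier $\xi\in\R^s$. Algorithms can be found in \cite{BHP,MVD}.

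The backward error $\mu$ of an approximate solution $y$ is the size of the smallest change in the data after which $y$ satisfies \eqref{eq:normal}. For ordinary least squares ($q=s=0$) it is well understood. Wald\'en, Karlson and Sun \cite{WKS} expressed it through a smallest eigenvalue, and the estimate of Karlson and Wald\'en \cite{KW} is always within a factor $\sqrt2$ of it \cite{GJT}; see \cite{Hallman} for recent developments. For LSE, Cox and Higham \cite{CH} obtained an upper bound by fixing the perturbations of $B$ and $d$ and optimizing the other two. Linearized estimates for least squares problems were studied by Liu and Zhao \cite{LZ}, and were extended by Diao and Zhou to ILS \cite{DZ1} and to ILSE \cite{DZ}. The main result of \cite{DZ} is that the linearized estimate $\rho$ satisfies
\begin{equation}\label{eq:DZ}
\frac{2\rho}{1+\sqrt2}\le\mu\le2\rho
\qquad\text{if}\qquad
4\tau_0\rho\sqrt{\theta_1^{-2}+\|y\|^2}<1 .
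\end{equation}
Here $b\ne Ay$, $\theta_1$ is the weight given to perturbations of $b$, and $\tau_0$ bounds the norm of the pseudoinverse of the linearized system. To our knowledge, no exact formula for $\mu$ has been given for ILSE, for ILS or for LSE.

We improve \eqref{eq:DZ} in three ways.
\begin{enumerate}
\item Theorem~\ref{th:exact} replaces the two bounds by an equality and needs no hypothesis on the data or on $y$. It extends the formula of \cite{WKS} to ILSE, ILS and LSE. For rational input, Theorem~\ref{th:poly} shows that $\mu^2$ can be approximated to any number of bits in polynomial time.
\item Theorem~\ref{th:nu} gives an estimate $\nu$ with $\frac34\nu\le\mu\le\frac4{\sqrt7}\nu$ whenever $b\neq Ay$. Like $\rho$, it involves an infimum over the multiplier.
\item Theorem~\ref{th:rho} shows that, whenever $b\ne Ay$, the estimate $\rho$ truncated at a trivial upper bound is within a factor $O(\sqrt{1+\theta_1\|y\|})$ of $\mu$. This order is attained in both directions, already for ILS. For LSE, the bound $\mu\le2\rho$ holds without the smallness hypothesis.
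\end{enumerate}

Section~\ref{sec:main} contains the definitions, the results and their proofs. Section~\ref{sec:ex} gives the examples that establish sharpness, and Section~\ref{sec:con} lists what remains open.

\section{Main results}\label{sec:main}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\lambda_1\le\lambda_2\le\cdots$ for the eigenvalues of a symmetric matrix. When $s=0$, all terms that involve the constraint or its multiplier are absent.

Fix $y\in\R^n$ and positive weights $\theta_1,\theta_2,\theta_3$. As in \cite{DZ}, the backward error $\mu$ is the infimum of
\begin{equation}\label{eq:norm}
\left\|\begin{bmatrix}E&\theta_1f\\ \theta_2F&\theta_3g\end{bmatrix}\right\|_F
\end{equation}
over all real $(E,f,F,g)$ such that, for some $\xi\in\R^s$,
\begin{equation}\label{eq:pert}
(A+E)^\top\Sigma\bigl(b+f-(A+E)y\bigr)=(B+F)^\top\xi,\qquad (B+F)y=d+g .
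\end{equation}
Requiring $y$ to minimize the perturbed problem gives the same infimum if $q=0$, by convexity. It also gives the same infimum if $\mu$ is less than the distance, in the norm \eqref{eq:norm}, to the data that violate \eqref{eq:cond}. We do not assume \eqref{eq:cond} in this section.

Let $\rho(\xi)$ be the least value of \eqref{eq:norm} when $\xi$ is fixed and the quadratic term $E^\top\Sigma(f-Ey)$ is deleted from \eqref{eq:pert}. The linearized estimate in \eqref{eq:DZ} is $\rho=\inf_\xi\rho(\xi)$.

Replacing $(B,d,\theta_2,\theta_3)$ by $(\theta_2B,\theta_2d,1,\theta_3/\theta_2)$ changes neither $\mu$ nor $\rho$, so we take $\theta_2=1$ from now on. For $i=1,3$ let
\[
\omega_i=\sqrt{\theta_i^{-2}+\|y\|^2},\qquad y_i=y/\omega_i,\qquad C_i=I_n-y_iy_i^\top=(I_n+\theta_i^2yy^\top)^{-1},
\]
and put
\[
r=\frac{b-Ay}{\omega_1},\quad R=\|r\|,\quad \eta=\frac{\|d-By\|}{\omega_3},\quad
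A_0=A+ry_1^\top,\quad B_0=B+\frac{d-By}{\omega_3}\,y_3^\top .
\]
The numbers $R$ and $\eta$ are the familiar backward errors of $y$ for the linear systems $Ax=b$ and $Bx=d$; compare \cite{RG}.

We first eliminate the perturbation matrices by prescribing the perturbed residual, in the spirit of \cite{WKS}. For $u\in\R^m$ and $\xi\in\R^s$ define
\begin{align}
k=k(u,\xi)&=A_0^\top\Sigma u-(u^\top\Sigma u)\,y_1-B_0^\top\xi,\label{eq:k}\\
\psi(u,\xi)&=\|u-r\|^2+k^\top\bigl(\|u\|^2C_1+\|\xi\|^2C_3\bigr)^{-1}k,\label{eq:psi}
\end{align}
with $\psi(0,0)=R^2$. Let $\mu_0=(\inf\psi)^{1/2}$, so that $\mu_0\le R$.

\begin{lemma}\label{le:red}
We have $\mu^2=\eta^2+\mu_0^2$.
\end{lemma}

\begin{proof}
Given $u\in\R^m$ and $E'\in\R^{m\times n}$, put
\begin{equation}\label{eq:change}
\delta=u-r,\qquad E=E'-\delta y_1^\top,\qquad f=E'y+\theta_1^{-2}\omega_1^{-1}\delta .
\end{equation}
Since $f-Ey=\omega_1\delta$, the map $(u,E')\mapsto(E,f)$ is a bijection. It gives $A+E=A_0+E'-uy_1^\top$ and $b+f-(A+E)y=\omega_1u$. The cross terms $\mp2\delta^\top E'y_1$ in $\|E\|_F^2$ and $\theta_1^2\|f\|^2$ cancel, so
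\[
\|E\|_F^2+\theta_1^2\|f\|^2=\|u-r\|^2+\|E'C_1^{-1/2}\|_F^2 .
\]
Make the same change of variables in $(F,g)$. The second equation in \eqref{eq:pert} says that the new residual of the constraint is zero. Its solutions therefore correspond to arbitrary matrices $F'\in\R^{s\times n}$, with
\[
B+F=B_0+F',\qquad \|F\|_F^2+\theta_3^2\|g\|^2=\eta^2+\|F'C_3^{-1/2}\|_F^2 .
\]
With the multiplier written as $\omega_1\xi$, the first equation in \eqref{eq:pert} becomes
\begin{equation}\label{eq:lin}
F'^\top\xi-E'^\top\Sigma u=k(u,\xi).
\end{equation}

For $(u,\xi)=(0,0)$ this is solved by $E'=0$, $F'=0$. Otherwise, equip the pairs $(E',F')$ with the squared norm $\|E'C_1^{-1/2}\|_F^2+\|F'C_3^{-1/2}\|_F^2$. The linear map on the left of \eqref{eq:lin} has the adjoint $h\mapsto(-\Sigma uh^\top C_1,\ \xi h^\top C_3)$. The map times its adjoint is the positive definite matrix $H=\|u\|^2C_1+\|\xi\|^2C_3$. Hence the solution of least norm is
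\begin{equation}\label{eq:opt}
E'=-\Sigma u\,k^\top H^{-1}C_1,\qquad F'=\xi\,k^\top H^{-1}C_3,
\end{equation}
and its squared norm is $k^\top H^{-1}k$. Taking the infimum over $(u,\xi)$ proves the lemma.
\end{proof}

The minimization of $\psi$ will lead to a quadratic form on the unit sphere under one or two homogeneous quadratic constraints. With one constraint, Lagrangian duality is exact; this is classical \cite{Brickman,Dines}. With two there can be a gap \cite{AZ}, which we close by means of the second eigenvalue. The argument was suggested by the topological approach to quadratic systems of Agrachev and Lerario \cite{AL}. A second eigenvalue or singular value also appears in Yuan's optimality conditions \cite{Yuan} and in the formula for the real stability radius \cite{Qiu}.

Let $j\in\{1,2\}$, and let $N,D_1,\dots,D_j$ be real symmetric matrices of the same order. Write $D(\alpha)=\sum_i\alpha_iD_i$ for $\alpha\in\R^j$, and $Q(z)=(z^\top D_iz)_{i=1}^j$. Assume that
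\begin{equation}\label{eq:ass}
D(\alpha)\text{ is indefinite for all }\alpha\ne0,\qquad \Omega=\{z:\|z\|=1,\ Q(z)=0\}\neq\emptyset .
\end{equation}
The concave function $\alpha\mapsto\lambda_1(N+D(\alpha))$ then tends to $-\infty$ at infinity. Let $\alpha_*$ be any maximizer, put $N_*=N+D(\alpha_*)$, and define
\begin{equation}\label{eq:E}
\cE(N;D_1,\dots,D_j)=
\begin{cases}
\lambda_1(N_*)&\text{if $j=1$ or }\lambda_1(N_*)<\lambda_2(N_*),\\[3pt]
\displaystyle\inf_{\|\alpha\|=1}\ \sup_{t\ge0}\ \lambda_2\bigl(N_*+tD(\alpha)\bigr)&\text{otherwise.}
\end{cases}
\end{equation}

\begin{lemma}\label{le:eig}
Under \eqref{eq:ass}, $\cE(N;D_1,\dots,D_j)=\min_{z\in\Omega}z^\top Nz$. In particular, $\cE$ does not depend on the choice of $\alpha_*$.
\end{lemma}

\begin{proof}
Denote the minimum by $\gamma_*$. The forms of $N$ and $N_*$ agree on $\Omega$, so $\gamma_*\ge\lambda_1(N_*)$. Let $\mathcal K$ be the eigenspace of $\lambda_1(N_*)$ and let $S$ be its unit sphere. The directional derivative of $\lambda_1(N+D(\cdot))$ at $\alpha_*$ in a direction $\alpha$ is $\min_{z\in S}\alpha^\top Q(z)$, and it cannot be positive. By separation,
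\begin{equation}\label{eq:conv}
0\in\operatorname{conv}Q(S).
\end{equation}
If $j=1$ or $\dim\mathcal K=1$, then $Q(S)$ is an interval or a point. Thus $S$ meets $\Omega$, and $\gamma_*=\lambda_1(N_*)$. In the rest of the proof $j=2$ and $\dim\mathcal K\ge2$.

\emph{Proof that $\cE\le\gamma_*$.} Let $z\in\Omega$ be a minimizer, and take $z'\in S$ orthogonal to $z$. Choose a unit vector $\alpha\in\R^2$ with $z^\top D(\alpha)z'=0$, and choose its sign so that $z'^\top D(\alpha)z'\le0$. In the orthonormal basis $z,z'$, the compression of $N_*+tD(\alpha)$ to their span is
\[
\diag\bigl(\gamma_*,\ \lambda_1(N_*)+t\,z'^\top D(\alpha)z'\bigr).
\]
By the Courant--Fischer theorem, $\lambda_2(N_*+tD(\alpha))\le\gamma_*$ for all $t\ge0$.

\emph{Proof that $\cE\ge\gamma_*$.} Suppose not. Then there are a unit vector $\alpha$ and a number $\gamma<\gamma_*$ such that
\[
M_t=N_*+tD(\alpha)-\gamma I
\]
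has at least two negative eigenvalues for every $t\ge0$. Since $\gamma<\gamma_*$,
\begin{equation}\label{eq:nonzero}
z^\top M_tz<0\quad\Longrightarrow\quad Q(z)\neq0 .
\end{equation}
Let $\mathcal G_t$ be the nonempty set of two-dimensional subspaces on which $M_t$ is negative definite. For $\mathcal U\in\mathcal G_t$ with basis $z_1,z_2$, consider the closed plane curve
\begin{equation}\label{eq:curve}
\vartheta\mapsto Q(z_1\cos\vartheta+z_2\sin\vartheta),\qquad0\le\vartheta\le\pi .
\end{equation}
It avoids the origin by \eqref{eq:nonzero}. Let $W(\mathcal U)$ be the absolute value of its winding number about the origin. Any two bases can be joined by a path of bases, possibly after replacing $z_2$ by $-z_2$. So $W(\mathcal U)$ depends only on $\mathcal U$, and it is locally constant.

Each $\mathcal G_t$ is connected. To see this, let $\mathcal V$ be the negative spectral subspace of $M_t$, and write $z=z_-+z_+$ with $z_-\in\mathcal V$ and $z_+\perp\mathcal V$. The maps $z\mapsto z_-+\epsilon z_+$, $0\le\epsilon\le1$, do not increase $z^\top M_tz$. They therefore move any $\mathcal U\in\mathcal G_t$, within $\mathcal G_t$, to a plane in $\mathcal V$, and the planes in $\mathcal V$ form a connected set. It follows that $W$ is constant on $\mathcal G_t$. A plane in $\mathcal G_t$ also lies in $\mathcal G_{t'}$ for $t'$ near $t$, so this constant is independent of $t$.

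We evaluate it at $t=0$. Since $\lambda_1(N_*)<\gamma$, the matrix $M_0$ is negative definite on $\mathcal K$. By Dines' theorem \cite{Dines}, the image of a real vector space under a pair of quadratic forms is a convex cone. Separate one term of positive weight from the convex combination in \eqref{eq:conv}, and apply this theorem to the sum of the others. We obtain $z_1,z_2\in\mathcal K$ with $z_1\ne0$ and $Q(z_1)+Q(z_2)=0$. As $Q(z_1)\ne0$ by \eqref{eq:nonzero}, these two vectors are linearly independent. For them the curve \eqref{eq:curve} is
\[
Q(z_1)\cos2\vartheta+h\sin2\vartheta,\qquad h=(z_1^\top D_iz_2)_{i=1}^2 .
\]
It avoids the origin, so $Q(z_1)$ and $h$ are linearly independent and the curve goes once around an ellipse centered at the origin. Hence $W=1$ on every $\mathcal G_t$.

A curve with nonzero winding number meets every ray from the origin. For each $t>0$ there is thus a unit vector $z(t)$ with $z(t)^\top M_tz(t)<0$ and $Q(z(t))=\epsilon_t\alpha$, where $\epsilon_t>0$. This means that
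\[
z(t)^\top N_*z(t)+t\epsilon_t<\gamma .
\]
Consequently $\epsilon_t\to0$ as $t\to\infty$, and any limit point $z$ of $z(t)$ lies in $\Omega$ and satisfies $z^\top Nz\le\gamma<\gamma_*$. This is a contradiction.
\end{proof}

We can now state the exact formula. For $-1\le c\le1$ and $\tau\ge0$ let
\begin{equation}\label{eq:N}
T=\begin{bmatrix}\Sigma A_0-c\,ry_1^\top\\ \tau B_0\end{bmatrix},\qquad
N(c,\tau)=T\bigl(C_1+c^2y_1y_1^\top+\tau^2C_3\bigr)^{-1}T^\top-\begin{bmatrix}rr^\top&0\\0&0\end{bmatrix}.
\end{equation}
The matrix $N(c,\tau)$ is symmetric of order $m+s$, as are
\[
\Gamma_c=\diag(\Sigma-cI_m,\,0),\qquad \Delta=\diag(I_m,-I_s).
\]

\begin{theorem}\label{th:exact}
Let $A,b,B,d,y$ be arbitrary real data, and let the positive weights be normalized by $\theta_2=1$.
\begin{enumerate}
\item[\rm(i)] {\rm(ILSE)} If $p,q,s\ge1$, then
\[
\mu^2=\eta^2+R^2+2\min\Bigl\{0,\ \inf_{|c|<1,\ \tau\ge0}\cE\bigl(N(c,\tau);\Gamma_c,\Delta\bigr)\Bigr\}.
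\]
\item[\rm(ii)] {\rm(ILS)} If $p,q\ge1$ and $s=0$, then
\[
\mu^2=R^2+\min\Bigl\{0,\ \inf_{|c|<1}\ \max_{\alpha\in\R}\lambda_1\bigl(N(c,0)+\alpha(\Sigma-cI_m)\bigr)\Bigr\}.
\]
\item[\rm(iii)] {\rm(LSE)} If $q=0$ and $s\ge1$, then
\[
\mu^2=\eta^2+R^2+2\min\Bigl\{0,\ \inf_{\tau\ge0}\ \max_{\alpha\in\R}\lambda_1\bigl(N(1,\tau)+\alpha\Delta\bigr)\Bigr\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose first that $s\ge1$. The minimum of $\psi(0,\xi)$ over $\xi$ is $R^2$. The pairs $(u,\xi)$ with $u\ne0$ are exactly those of the form
\[
u=tv,\qquad\xi=-t\tau w,\qquad\|v\|=\|w\|=1,\quad t\ne0,\quad\tau\ge0 .
\]
Put $c=v^\top\Sigma v$, $\zeta=t-r^\top v$ and $z=[v^\top,w^\top]^\top$. Then
\[
\|u-r\|^2=R^2-(r^\top v)^2+\zeta^2,\qquad k=t\,(T^\top z-\zeta cy_1),
\]
and the matrix inverted in \eqref{eq:psi} is $t^2(C_1+\tau^2C_3)$. The factors $t$ cancel, which leaves
\[
\psi=R^2-(r^\top v)^2+\zeta^2+(T^\top z-\zeta cy_1)^\top(C_1+\tau^2C_3)^{-1}(T^\top z-\zeta cy_1).
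\]
This is a quadratic polynomial in $\zeta$, so the exclusion of $t=0$ does not affect its infimum. For a positive definite $H$ and vectors $h,a$, the Sherman--Morrison formula gives
\[
\min_\zeta\bigl\{\zeta^2+(h-\zeta a)^\top H^{-1}(h-\zeta a)\bigr\}=h^\top(H+aa^\top)^{-1}h .
\]
The infimum of $\psi$ over $t$ is therefore $R^2+z^\top N(c,\tau)z$. By Lemma~\ref{le:red},
\begin{equation}\label{eq:spheres}
\mu^2=\eta^2+R^2+\min\Bigl\{0,\ \inf_{\tau\ge0,\ \|v\|=\|w\|=1}z^\top N(v^\top\Sigma v,\tau)\,z\Bigr\}.
\end{equation}

In case (i), the unit vectors $v$ with $|v^\top\Sigma v|<1$ are dense in the sphere, so by continuity we may restrict \eqref{eq:spheres} to them. Fix $c\in(-1,1)$. The conditions $\|v\|=\|w\|=1$ and $v^\top\Sigma v=c$ can be satisfied, and they say precisely that $z/\sqrt2\in\Omega$ for $(D_1,D_2)=(\Gamma_c,\Delta)$. The eigenvalues of $\alpha_1\Gamma_c+\alpha_2\Delta$ are
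\[
\alpha_1(1-c)+\alpha_2,\qquad-\alpha_1(1+c)+\alpha_2,\qquad-\alpha_2 .
\]
For $\alpha\neq0$ they are not all zero, and their combination with the positive weights $\frac{1+c}2,\frac{1-c}2,1$ vanishes. Hence \eqref{eq:ass} holds, and Lemma~\ref{le:eig} gives (i).

In case (iii) we always have $c=1$, and we apply Lemma~\ref{le:eig} with $j=1$ and $D_1=\Delta$. If $s=0$, the derivation of \eqref{eq:spheres} holds with $z=v$ and $\tau=\eta=0$. Restricting again to $|c|<1$ and applying the lemma with $j=1$ and $D_1=\Sigma-cI_m$ gives (ii).
\end{proof}

The remaining cases need no further work. The case $p=0$ reduces to $q=0$ on changing the signs of $\Sigma$ and $\xi$. For $q=0$ the matrix \eqref{eq:N} simplifies to
\[
N(1,\tau)=\begin{bmatrix}A\\ \tau B_0\end{bmatrix}(I_n+\tau^2C_3)^{-1}\begin{bmatrix}A\\ \tau B_0\end{bmatrix}^\top-\begin{bmatrix}rr^\top&0\\0&0\end{bmatrix},
\]
and for $q=s=0$ the proof returns the formula $\mu^2=R^2+\min\{0,\lambda_1(AA^\top-rr^\top)\}$ of \cite{WKS}. In all cases, \eqref{eq:change} and \eqref{eq:opt} turn a nearly optimal pair $(u,\xi)$ into a nearly optimal perturbation.

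We do not claim that the outer minimizations in Theorem~\ref{th:exact} are convex. A complexity bound follows instead from Lemma~\ref{le:red} and a result of Grigoriev and Pasechnik \cite[Theorem 1.2 and Corollary 1.6]{GP}, which we use in the following form. Let $P$ be a rational polynomial of fixed degree in a fixed number $j$ of variables, and let $Q_1,\dots,Q_j$ be rational polynomials of degree at most two in any number of variables. Then one can decide whether $P(Q_1,\dots,Q_j)$ has a real zero in time polynomial in the bit length of these polynomials.

\begin{theorem}\label{th:poly}
If $A,b,B,d,y$ and the weights are rational, then $\mu^2$ can be computed with absolute error at most $2^{-l}$ in time polynomial in $l$ and the bit length of the input.
\end{theorem}

\begin{proof}
The quantities $\omega_1^2,\omega_3^2,\eta^2,R^2,A_0,B_0$ are rational. Use the variables $U=\omega_1u$ and $X=\omega_1\xi$, and put
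\begin{gather*}
L=A_0^\top\Sigma U-B_0^\top X,\qquad \hat k=\omega_1k=L-\omega_1^{-2}(U^\top\Sigma U)\,y,\\
\sigma=\|U\|^2+\|X\|^2,\qquad\sigma'=\omega_1^{-2}\|U\|^2+\omega_3^{-2}\|X\|^2,\qquad\sigma''=\sigma-\sigma'\|y\|^2 .
\end{gather*}
Away from the origin, $\sigma$ and $\sigma''$ are positive, and inverting $\sigma I_n-\sigma'yy^\top$ gives
\[
\psi=\omega_1^{-2}\|U-(b-Ay)\|^2+\frac{\sigma''\|\hat k\|^2+\sigma'(y^\top\hat k)^2}{\sigma\sigma''}.
\]
For rational $\gamma$, the function $P_\gamma=\sigma\sigma''(\gamma-\psi)$ is therefore a rational polynomial of degree at most three in the six quantities
\[
\|U\|^2,\quad\|X\|^2,\quad U^\top\Sigma U,\quad(b-Ay)^\top U,\quad\|L\|^2,\quad y^\top L,
\]
and it vanishes at $(U,X)=(0,0)$. For $\gamma\le R^2$ we thus have $\mu_0^2<\gamma$ if and only if $t^2P_\gamma-1$ has a real zero $(U,X,t)$. This is a polynomial of degree at most four in seven polynomials of degree at most two, so the quoted result applies. Bisection on $[0,R^2]$ completes the proof.
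\end{proof}

Next we turn to estimates. If $R=0$, then $\mu=\eta$ by Lemma~\ref{le:red}, so assume $R>0$. We replace $\|u\|$ by $R$ in the matrix of \eqref{eq:psi}, but keep the quadratic term of $k$:
\begin{gather*}
H_\xi=R^2C_1+\|\xi\|^2C_3,\qquad\phi(u,\xi)=\|u-r\|^2+k^\top H_\xi^{-1}k,\\
\nu_0=\min\bigl\{R,\ (\inf\phi)^{1/2}\bigr\},\qquad\nu=(\eta^2+\nu_0^2)^{1/2}.
\end{gather*}

\begin{theorem}\label{th:nu}
If $b\ne Ay$, then
\[
\frac34\,\nu\le\mu\le\frac4{\sqrt7}\,\nu\qquad\text{and}\qquad|\mu-\nu|\le\frac{\mu\nu}R .
\]
\end{theorem}

\begin{proof}
It suffices to prove these inequalities for $\mu_0,\nu_0$ in place of $\mu,\nu$; for the last one, note that $|\mu-\nu|\le|\mu_0-\nu_0|$. Consider a point with $a=\|u-r\|/R<1$, and write $\psi=R^2(a^2+\beta)$ and $\phi=R^2(a^2+\gamma)$. Since $(1-a)R\le\|u\|\le(1+a)R$, the matrix inverted in \eqref{eq:psi} lies between $(1-a)^2H_\xi$ and $(1+a)^2H_\xi$ in the semidefinite order. Hence
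\begin{equation}\label{eq:compare}
(1-a)^2\beta\le\gamma\le(1+a)^2\beta .
\end{equation}

For the upper bound we may assume $\nu_0^2<\frac7{16}R^2$, because $\mu_0\le R$. By \eqref{eq:compare} it is then enough to show that
\[
a^2+\frac\gamma{(1-a)^2}\le\frac{16}7(a^2+\gamma)\qquad\text{for }0\le\gamma\le\frac7{16}-a^2 .
\]
Both sides are affine in $\gamma$, and the inequality holds at $\gamma=0$. At the other endpoint it is equivalent to
\[
\frac7{16}\le a^2+(1-a)^2(1-a^2)=2-(1+a-a^2)^2,
\]
which holds because $0\le a-a^2\le\frac14$.

For the lower bound we may likewise assume $\mu_0^2<\frac9{16}R^2$, and it is enough to show that
\[
a^2+(1+a)^2\beta\le\frac{16}9(a^2+\beta)\qquad\text{for }0\le\beta\le\frac9{16}-a^2 .
\]
Again only the right endpoint needs checking. There the inequality is equivalent to
\[
0\le16a^3+16a^2-25a+7=4a(2a-1)^2+(32a^2-29a+7),
\]
and the last quadratic has negative discriminant.

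Finally, \eqref{eq:compare} gives $(1-a)\sqrt\psi\le\sqrt\phi\le(1+a)\sqrt\psi$, and we have $aR\le\min\{\sqrt\psi,\sqrt\phi\}$. If $\mu_0<\nu_0$, then $\mu_0<R$, and a minimizing sequence for $\psi$ yields $\nu_0-\mu_0\le\mu_0^2/R\le\mu_0\nu_0/R$. If $\nu_0<\mu_0$, then $\nu_0<R$, and a minimizing sequence for $\phi$ yields $(1-\nu_0/R)\mu_0\le\nu_0$.
\end{proof}

The ratio of the two constants is $16/(3\sqrt7)<2.02$, against $1+\sqrt2>2.41$ in \eqref{eq:DZ}. For a given multiplier, $\phi$ can be minimized by solving one symmetric-definite eigenvalue problem and maximizing a concave function of one variable. To see this, choose a unit vector $\hat y$ with $y=\|y\|\hat y$. It is an eigenvector of $H_\xi$, and $\phi=P(u)+G(u)^2$ with
\[
P(u)=\|u-r\|^2+\frac{\|(I_n-\hat y\hat y^\top)k\|^2}{R^2+\|\xi\|^2},\qquad G(u)=\frac{\hat y^\top k}{(\hat y^\top H_\xi\hat y)^{1/2}}.
\]
The vector $(I_n-\hat y\hat y^\top)k$ is affine in $u$. So $P$ and $G$ have degree at most two, and $P$ is strictly convex. Simultaneous diagonalization of their Hessians gives affine coordinates $w$ in which
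\[
P=P_0+\|w\|^2,\qquad G=G_0+\sum_{i=1}^m(\sigma_iw_i^2+2\ell_iw_i).
\]
The next statement is an instance of duality for generalized trust region problems \cite{More}; we include the short proof.

\begin{proposition}\label{pr:dual}
Let $R>0$, fix $\xi$, and let $\Lambda=\{\lambda:1+2\lambda\sigma_i>0\text{ for all }i\}$. Then
\[
\min_u\phi(u,\xi)=\sup_{\lambda\in\Lambda}\Bigl\{P_0+2\lambda G_0-\lambda^2-\sum_{i=1}^m\frac{4\lambda^2\ell_i^2}{1+2\lambda\sigma_i}\Bigr\}.
\]
\end{proposition}

\begin{proof}
Put $L_\lambda=P+2\lambda G-\lambda^2=\phi-(G-\lambda)^2$. The function $\lambda\mapsto\inf_uL_\lambda$ is concave and at most $\min_u\phi$, and on $\Lambda$ it equals the expression in braces.

Let $u_*$ minimize the coercive function $\phi(\cdot,\xi)$, and take $\lambda=G(u_*)$. Then $u_*$ is a stationary point of $L_\lambda$. Changing its $i$th coordinate by $t$ changes $\phi$ by $t^2\bigl(1+2\lambda\sigma_i+(\sigma_it+\ell)^2\bigr)$ for some constant $\ell$. If $1+2\lambda\sigma_i<0$, then $\sigma_i\ne0$ and this change is negative for some $t$, which is impossible. So $L_\lambda$ is convex, and $\inf_uL_\lambda=\phi(u_*,\xi)$. Since $\epsilon\lambda\in\Lambda$ for $0\le\epsilon<1$, concavity shows that the supremum over $\Lambda$ has the same value.
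\end{proof}

The last theorem describes what remains of \eqref{eq:DZ} when its smallness hypothesis is dropped. Since $\mu^2\le\eta^2+R^2$, it is natural to truncate $\rho$ at this level.

\begin{theorem}\label{th:rho}
Suppose $b\ne Ay$. Let $\bar\rho=\min\{\rho,\sqrt{\eta^2+R^2}\}$ and $K=\frac12+\sqrt{\frac14+\theta_1\|y\|}$. Then
\[
\frac3{4K}\,\bar\rho\le\mu\le\frac{4K}{\sqrt7}\,\bar\rho .
\]
If in addition $q=0$, then $\mu\le2\rho$.
\end{theorem}

\begin{proof}
In the variables \eqref{eq:change}, the term deleted from \eqref{eq:pert} is $\omega_1\bigl(E'^\top\Sigma\delta-(\delta^\top\Sigma\delta)y_1\bigr)$. So \eqref{eq:lin} is replaced by
\[
F'^\top\xi-E'^\top\Sigma r=\tilde k,\qquad\tilde k=k+(\delta^\top\Sigma\delta)\,y_1 .
\]
The proof of Lemma~\ref{le:red} now gives
\[
\rho^2=\eta^2+\inf\tilde\phi,\qquad\tilde\phi(u,\xi)=\|\delta\|^2+\tilde k^\top H_\xi^{-1}\tilde k .
\]
Let $\rho_0=\min\{R,(\inf\tilde\phi)^{1/2}\}$, so that $\bar\rho^2=\eta^2+\rho_0^2$, and let $\chi=\theta_1\|y\|$. We have $y_1^\top H_\xi^{-1}y_1\le R^{-2}y_1^\top C_1^{-1}y_1=\chi^2/R^2$. By the triangle inequality,
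\[
\bigl|\phi^{1/2}-\tilde\phi^{1/2}\bigr|\le\frac\chi R\|\delta\|^2\le\frac\chi R\min\{\phi,\tilde\phi\}.
\]
If $\rho_0\ge R/K$, then $\nu_0\le R\le K\rho_0$. Otherwise a minimizing sequence for $\tilde\phi$ gives
\[
\nu_0\le(1+\chi\rho_0/R)\,\rho_0\le(1+\chi/K)\,\rho_0=K\rho_0 .
\]
By symmetry $\rho_0\le K\nu_0$. Hence $\bar\rho/K\le\nu\le K\bar\rho$, and the first assertion follows from Theorem~\ref{th:nu}.

Now let $\Sigma=I_m$. It suffices to show that $\mu_0\le2\rho_0$, and we may assume $\rho_0<R/2$. At a point with $\tilde\phi<R^2/4$ we have $\|\delta\|<R/2<\|u\|$, so $t=1-\|\delta\|^2/\|u\|^2$ is positive. Direct calculation gives
\[
k(tu,t\xi)=t\,\tilde k(u,\xi),\qquad\|tu-r\|^2=\Bigl\|\delta-\frac{\|\delta\|^2}{\|u\|^2}u\Bigr\|^2=\frac{R^2\|\delta\|^2}{\|u\|^2}.
\]
Therefore
\[
\psi(tu,t\xi)=\frac{R^2\|\delta\|^2}{\|u\|^2}+\tilde k^\top\bigl(\|u\|^2C_1+\|\xi\|^2C_3\bigr)^{-1}\tilde k\le4\tilde\phi(u,\xi),
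\]
and taking the infimum finishes the proof.
\end{proof}

\section{Examples}\label{sec:ex}

All the examples satisfy \eqref{eq:cond}. The first two show that the order $\sqrt{\theta_1\|y\|}$ in Theorem~\ref{th:rho} cannot be reduced in either direction. In both we take $s=0$, a parameter $\chi>6$, and
\[
\theta_1=\sqrt{1+\chi^2},\qquad\beta=\chi/\theta_1,\qquad y=\beta e_1,\qquad b=Ay+r,
\]
where $e_1$ denotes a first coordinate vector and $r$ is a unit vector specified below. Then $\omega_1=R=1$, $\theta_1\|y\|=\chi$, $C_1=\diag(\theta_1^{-2},I_{n-1})$, and $k=(A-\delta y^\top)^\top\Sigma(r+\delta)$.

\begin{example}[$\rho$ is too small]
Let $\Sigma=\diag(1,1,-1)$ and $\epsilon=\sqrt{6/\chi}$, and choose $\vartheta$ with $\cos2\vartheta=\epsilon^2$. Put
\[
r=(0,\sin\vartheta,\cos\vartheta)^\top,\qquad h=(0,\cos\vartheta,-\sin\vartheta)^\top,\qquad
A=\bigl[\,\beta(\sqrt2\,\epsilon e_1+r),\ \chi\Sigma h\,\bigr].
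\]
Then $A^\top\Sigma A=\epsilon^2\diag(\beta^2,\chi^2)$. The vectors $e_1,r,h$ are orthonormal, and for $\delta=\delta_1e_1+\delta_2r+\delta_3h$ we find
\[
k_1=\beta\bigl(\sqrt2\,\epsilon\delta_1-\epsilon^2-\delta^\top\Sigma\delta\bigr),\qquad k_2=\chi\delta_3,\qquad
\delta^\top\Sigma\delta=\delta_1^2-\epsilon^2\delta_2^2+\epsilon^2\delta_3^2+2\delta_2\delta_3\sin2\vartheta .
\]
The vector $\tilde k$ vanishes at $\delta=\epsilon e_1/\sqrt2$, so $\rho\le\sqrt{3/\chi}$.

Suppose that $\psi=\|\delta\|^2+(\theta_1^2k_1^2+k_2^2)/\|u\|^2<\frac14$ at some point. Then $\|\delta\|<\frac12$ and $\|u\|<\frac32$, so both $|\delta_3|$ and $|k_1|/\beta$ are less than $3/(4\chi)=\epsilon^2/8$. On the other hand,
\[
\frac{k_1}\beta\le\bigl(\sqrt2\,\epsilon\delta_1-\delta_1^2\bigr)-\epsilon^2+\epsilon^2\delta_2^2+2|\delta_2\delta_3|
\le\epsilon^2\Bigl(\frac12-1+\frac14+\frac18\Bigr)=-\frac{\epsilon^2}8,
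\]
a contradiction. Hence $\mu\ge\frac12\ge\sqrt{\chi/12}\,\rho$. In particular, no bound $\mu\le C\rho$ with an absolute constant $C$ holds for all indefinite problems.
\end{example}

\begin{example}[$\bar\rho$ is too large]
Let $\Sigma=\diag(1,-1)$ and $n=1$. Choose $r$ with $r^\top\Sigma r=1/\chi$, and let $A=\beta r$. Then $k=\beta(1/\chi-\delta^\top\Sigma\delta)$ vanishes at $\delta=\chi^{-1/2}e_1$, so $\mu\le\chi^{-1/2}$. But $\tilde k=\beta/\chi$ and $\tilde\phi=\|\delta\|^2+1$. Hence $\bar\rho=1\ge\sqrt\chi\,\mu$.
\end{example}

\begin{example}[the constant $2$ for $q=0$]
Let $m=n=p=1$, $s=0$, $A=y=1$ and $b=0$. Equation \eqref{eq:pert} reads $(1+E)(f-1-E)=0$, and its linearization is $f-2E=1$. Thus $\mu=(1+\theta_1^{-2})^{-1/2}$ and $\rho=(4+\theta_1^{-2})^{-1/2}$, so $\mu/\rho\to2$ as $\theta_1\to\infty$.
\end{example}

The quantity evaluated in the experiments of \cite{DZ} is the upper bound $\rho(\xi_1)\ge\rho$, where $\xi_1=(B^\top)^\dagger A^\top\Sigma(b-Ay)$. The last example shows that it can be far from $\mu$ even when the hypothesis in \eqref{eq:DZ} holds. The optimization over the multiplier, which Theorems~\ref{th:exact} and~\ref{th:poly} include, therefore matters in that range too.

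\begin{example}
Let $\Sigma=\diag(1,1,-1)$, let all weights equal $1$, and for $M\ge1$ and $0<\epsilon\le\frac18$ put
\[
A=\begin{bmatrix}M&0\\0&1\\0&0\end{bmatrix},\qquad b=\begin{bmatrix}\epsilon/M\\-\epsilon\\1\end{bmatrix},\qquad B=[1,\ 1],\qquad d=0,\qquad y=0 .
\]
Then $A^\top\Sigma b=(\epsilon,-\epsilon)^\top$, $\xi_1=0$, $1\le R^2\le2$, and
\[
\rho(\xi_1)^2=\frac{\epsilon^2}{M^2+R^2}+\frac{\epsilon^2}{1+R^2}\in\Bigl[\frac{\epsilon^2}3,\ \epsilon^2\Bigr].
\]
For these data the constant of \cite{DZ} is $\tau_0=\max\{1,\lambda_1(A^\top A+R^2I_2)^{-1/2}\}=1$, so the hypothesis in \eqref{eq:DZ} holds. The perturbation $f=-2\epsilon e_1/M$, with $E$, $F$ and $g$ zero, satisfies \eqref{eq:pert} for $\xi=-\epsilon$. Hence $\mu\le2\epsilon/M$ and $\rho(\xi_1)\ge M\mu/\sqrt{12}$.
\end{example}

\section{Concluding remarks}\label{sec:con}

The normwise backward error of \cite{DZ} has an exact eigenvalue formula for all real data, which specializes to ILS and LSE. For nonzero residuals, retaining a single quadratic term gives an estimate within absolute constants, whereas full linearization can lose a factor of order $\sqrt{\theta_1\|y\|}$.

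Two questions remain. First, Theorem~\ref{th:poly} rests on symbolic computation, and the formula of Theorem~\ref{th:exact} is subject to cancellation when $\mu$ is much smaller than $R$. We have not developed a fast and stable floating point evaluation. Second, if $q\ge1$ and $\mu$ reaches the distance to the data violating \eqref{eq:cond}, then we know $\mu$ only to be a lower bound on the perturbation needed to make $y$ a minimizer. The same distinction arises for data least squares \cite{CGP}, and we have not determined that perturbation here.

\end{document}
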